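# Duality and consistent upper bounds for Bermudan options with hidden factors based on Jacobians of a full-rank simulator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo upper bounds on the price of a Bermudan option are considered in the case that the holder observes only some of the risk factors. Nested simulation then requires the nonlinear filter. It is shown that the filter can be replaced by first derivatives of the simulator, which is regarded as a map from a normal random vector to the observed path. This map is assumed to be locally Lipschitz in a block of its arguments, with a moment condition on the corresponding Jacobian, and the payoffs are assumed to be bounded. An explicit linear space of dual penalties is constructed from values and Jacobian determinants of the simulator. Each penalty gives an upper bound, and there is no duality gap if the Jacobian has full row rank almost surely. A linear program yields estimates which are upper bounds in expectation for every sample size and converge to the price for all such full-rank simulators. If a bound on the moment is known, it also yields consistent upper confidence bounds. Conversely, without the derivatives, or without the rank condition, no method produces confidence bounds which are always valid and consistent.

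*AMS classification:* Primary 91G60, 60G40; secondary 65C05, 62G15, 93E11.

*Key words and phrases:* Bermudan options, consistency, dual method, Jacobian determinants, partial information.

## 1 Introduction

Any exercise rule gives a lower bound on the price of a Bermudan option. To know how much the rule loses one needs an upper bound as well. Let $X_1,\dots,X_T$ be the $\mathbb R^d$-valued quantities which the holder observes, set $\mathcal F_t=\sigma(X_1,\dots,X_t)$, and let $f_t=f_t(X_1,\dots,X_t)$ be the discounted payoff at date $t$. The price is

$$V_0=\sup_\tau \mathbf E\{f_\tau\},\tag{1}$$

where $\tau$ runs through the $(\mathcal F_t)$-stopping times with values in $\{0,\dots,T\}$. By Rogers (2002) and Haugh and Kogan (2004),

$$V_0=\inf_{\Delta}\mathbf E\Big\{\max_{t=0,\dots,T}\Big(f_t-\sum_{i<t}\Delta_i\Big)\Big\},\tag{2}$$

where the infimum is over integrable penalties with $\mathbf E\{\Delta_t|\mathcal F_t\}=0$. The penalties need not be adapted (cf. Brown, Smith and Sun (2010)). Kohler (2009) constructed them by nonparametric regression and nested Monte Carlo. He proved that the resulting upper bounds converge to $V_0$ for every bounded Markov process.

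Nested Monte Carlo needs samples of $X_{t+1}$ given $\mathcal F_t$. A simulator supplies them if the holder sees its whole state. It does not supply them if the state contains an unobserved volatility, a hidden regime or the latent input of a generative network. Adding these variables to $X_t$ restores the Markov property, but it enlarges the filtration and changes the price. For instance, let $Z_1,Z_2$ be independent and standard normal, and set

$$X_1=Z_1^2,\quad X_2=Z_1+Z_2,\qquad f_0=0,\quad f_1=\tfrac12,\quad f_2=1_{\{X_2>0\}}.\tag{3}$$

Then $V_0=1/2$, while a holder who sees $Z_1$ at date one obtains $5/8$.

Stopping problems with hidden factors are usually treated by approximating the filter, see Pham, Runggaldier and Sellami (2005), Ludkovski (2009) and Rambharat and Brockwell (2010). The work closest to ours is Ye and Zhou (2013), where a particle filter is inserted into (2). This gives bounds which are upper bounds asymptotically. Haugh and Lacedelli (2020) develop dual bounds for partially observed control problems with finite hidden state spaces. Belomestny, Bender and Schoenmakers (2009) and Lelong (2018) avoid nested simulation by using martingales of the driving noise. In the presence of hidden factors such bounds cannot fall below the price for a holder who observes that noise. Independent paths alone are not enough either, since they cannot exclude foresight once the history is non-atomic (cf. the preprint [7]).

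In this article we construct penalties which have conditional mean exactly zero and which close the duality gap. They use no filter, no likelihood and no conditional sampling. The starting point is that for smooth $F,a:\mathbb R^2\to\mathbb R$, where $a$ has compact support, the determinant

$$\partial_1a\cdot\partial_2F-\partial_2a\cdot\partial_1F\tag{4}$$

integrates to zero against every bounded function of $F$. Divided by the normal density, it is therefore a random variable with conditional mean zero given $F(Z_1,Z_2)$.

These variables alone do not suffice, because they have mean zero on each connected component of a level set of $F$. In example (3) they have mean zero given $Z_1$, so they cannot improve on $5/8$. We therefore add a second scenario in which the observations are blurred by noise of random size and the payoff is zero. This does not change the optimal exercise rule, but it connects all components of a level set. Our main result is that the enlarged family of penalties is complete for all locally Lipschitz simulators of full rank which satisfy a moment condition. We also prove that values of the simulator without derivatives cannot certify the price, however adaptively the inputs are chosen.

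Several ingredients are known in other contexts. The vanishing of integrals like that of (4) is the null Lagrangian property of determinants (cf. Ball (1977)). Full rank as a criterion for absolute continuity is treated in Bouleau and Hirsch (1991). Integration by parts is used to compute conditional expectations in Fournié et al. (2001), and to construct control variates for a known density in Oates, Girolami and Chopin (2017). Graham and Storkey (2017) run Markov chains on level sets of a differentiable simulator, and Bortot, Coles and Sisson (2007) make a noise tolerance part of the state of a chain in order to improve its mixing. Empirical minimization of the dual objective follows Desai, Farias and Moallemi (2012) and Belomestny (2013). The negative result is in the tradition of Donoho (1988). To our knowledge the completeness theorem, the resulting duality and the separation between values and derivatives are new.

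Section 2 introduces the penalties and the estimate. The results are stated in Section 3, applied to some classes of models in Section 4 and proved in Section 5. Section 6 concludes.

## 2 Definition of the estimate

Let $Z=(U,W)$ be standard normal in $\mathbb R^m$ and let

$$(X_1,\dots,X_T)=G(Z)$$

for a Borel function $G=(G_1,\dots,G_T):\mathbb R^m\to\mathbb R^{dT}$, the simulator. The block $U$ may be absent. The payoffs are Borel functions with values in $[0,L]$.

We call $G$ *admissible* if $w\mapsto G(u,w)$ is locally Lipschitz for every $u$ and

$$\Lambda(G)^2:=\mathbf E\big\{(1+\|DG(Z)\|)^{2dT}\big\}<\infty.\tag{5}$$

Here $D$ is the Jacobian with respect to $w$, which exists almost everywhere, and $\|\cdot\|$ is the Frobenius norm. No continuity in $u$ is required. An admissible simulator is *regular* if

$$\operatorname{rank}D(G_1,\dots,G_{T-1})(Z)=d(T-1)\quad\text{a.s.}\tag{6}$$

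Let $F_t:\mathbb R^m\to\mathbb R^{dt}$ be obtained by applying $\arctan$ to each component of $(G_1,\dots,G_t)$. Then $F_t$ is bounded and $F_t(Z)$ generates $\mathcal F_t$. The transformation preserves the rank of the Jacobian and does not increase its norm.

Let $S\in\mathbb R$ and $Y\in\mathbb R^{dT}$ be standard normal with $Z,S,Y$ independent. Write $Y^{(t)}$ for the first $dt$ components of $Y$, and set

$$\theta=2\cdot1_{\{S\le0\}},\qquad \tilde F_t=F_t(Z)+S^+\,Y^{(t)},\tag{7}$$

where $S^+=\max\{S,0\}$. We denote the standard normal density in any dimension by $\varphi$.

Fix $t\in\{0,\dots,T-1\}$ and put $k=dt$. We define two kinds of penalties, both evaluated at $(z,s,y)=(Z,S,Y^{(t)})$. For $a\in C_c^\infty(\mathbb R^m\times\mathbb R\times\mathbb R^k)$ and a set $I$ of $k$ coordinates of $w$, the first kind is

$$\frac1{\varphi(z,s,y)}\cdot\det\begin{pmatrix}\partial_sa(z,s,y)&D_Ia(z,s,y)\\ 1_{\{s>0\}}\,y&D_IF_t(z)\end{pmatrix},\tag{8}$$

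where $D_I$ is the derivative with respect to $w_I$. For $b\in C_c^\infty(\mathbb R^m\times(0,\infty)\times\mathbb R^k)$ and $j\in\{1,\dots,m+1\}$, the second kind is

$$\frac{1_{\{s>0\}}\,s^k}{\varphi(z,s,y)}\cdot(\partial_jb)\big(z,s,F_t(z)+sy\big).\tag{9}$$

In (9) only $b$ is differentiated. For $t=0$ all $k$-dimensional objects are absent and an empty determinant equals one.

Let $\mathcal D_t$ be the linear span of the variables (8) and (9). For $\Delta=(\Delta_0,\dots,\Delta_{T-1})$ set

$$H(\Delta)=\max_{t=0,\dots,T}\Big(\theta f_t-\sum_{i<t}\Delta_i\Big).\tag{10}$$

If $\Delta_t\in\mathcal D_t$ for all $t$, then $H(\Delta)$ is computed from $Z,S,Y$ and a single evaluation of $G$ and $DG$.

Next we choose basis functions. For each of the domains of $a$ and $b$, fix a sequence of smooth compactly supported cutoff functions such that on every compact subset one of them equals one. Insert all products of a monomial and a cutoff function into (8) and (9), for all $t$, $I$ and $j$. Enumerate the resulting variables as $B_1,B_2,\dots$, with $B_i\in\mathcal D_{t_i}$. After multiplication by positive constants which do not depend on $G$ we have

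$$|B_i|\le(1+\|DG(Z)\|)^{dT}\qquad(i\in\mathbb N).\tag{11}$$

For (8) this follows from Hadamard's inequality. For (9) it holds because $F_t$ is bounded, so that $z,s,y$ are bounded wherever (9) is not zero.

Let $K_n\in\mathbb N$. For $c\in\mathbb R^{K_n}$ write $H_c=H(\Delta)$ with $\Delta_t=\sum_{i\le K_n:\,t_i=t}c_iB_i$. Generate $n=n_1+n_2$ independent copies of $(Z,S,Y)$, where $n_1,n_2\ge1$, and denote the corresponding copies of $H_c$ and $\theta$ by $H_{c,i}$ and $\theta_i$. With the first $n_1$ copies we choose, in a measurable way,

$$(\hat c,\hat\rho)\in\arg\min_{\|c\|_1\le K_n,\ 0\le\rho\le L}\Big(\rho+\frac2{n_1}\sum_{i=1}^{n_1}(H_{c,i}-\rho\,\theta_i)^+\Big).\tag{12}$$

This is a linear program. Its objective is modelled on that of Rockafellar and Uryasev (2000) and estimates

$$Q(c,\rho)=\rho+2\,\mathbf E(H_c-\rho\theta)^+=\mathbf EH_c+\mathbf E|H_c-\rho\theta|.\tag{13}$$

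So it penalizes both the size and the dispersion of the bound. With the remaining copies we define

$$\hat V_0=\hat\rho+\frac1{n_2}\sum_{i=n_1+1}^{n}(H_{\hat c,i}-\hat\rho\,\theta_i).$$

## 3 Main theorems

We determine the value of the dual problem for every admissible simulator, regular or not. Let

$$N_t=\{\operatorname{rank}DF_t(Z)<dt\},$$

so that $\emptyset=N_0\subseteq N_1\subseteq\cdots$. Let $\mathcal F_t^+$ consist of the events in $\sigma(Z)$ which agree outside $N_t$ with an event in $\mathcal F_t$. This is the filtration of a holder who is told $Z$ at the first date at which the rank is deficient. Denote the value of (1) for this filtration by $V_0^+$. Then $V_0^+\ge V_0$, with equality if $G$ is regular.

**Theorem 1** *Let $G$ be admissible and let the payoffs take values in $[0,L]$.*

*a) For $t\in\{0,\dots,T-1\}$ the closure of $\mathcal D_t$ in $L_1(\sigma(Z,S,Y^{(t)}))$ consists exactly of the elements $\Delta$ with*

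$$\mathbf E\{\Delta\,|\,\tilde F_t\}=0\qquad\text{and}\qquad\Delta=0\ \text{ a.s. on }N_t\cap\{S\le0\}.\tag{14}$$

*b) We have*

$$\inf_{\Delta\in\mathcal D_0\times\dots\times\mathcal D_{T-1}}\mathbf E\Big\{\max_{t=0,\dots,T}\Big(\theta f_t-\sum_{i<t}\Delta_i\Big)\Big\}=V_0^+.\tag{15}$$

*In particular each of these expectations is an upper bound on $V_0$, and their infimum equals $V_0$ if $G$ is regular.*

**Theorem 2** *Let $G$ be admissible, let the payoffs take values in $[0,L]$, and let $\hat V_0$ be the estimate of Section 2.*

*a) For all sample sizes, $\mathbf E\hat V_0\ge V_0$ and*

$$\mathbf E|\hat V_0-V_0^+|\le2\big(\min Q-V_0^+\big)+\frac{8(T+1)\big(2L+K_n^{3/2}\Lambda(G)\big)}{\sqrt{n_1}},\tag{16}$$

*where the minimum is over the parameter set in (12).*

*b) If $G$ is regular and*

$$K_n\to\infty\quad\text{and}\quad K_n^3/n_1\to0\qquad(n\to\infty),\tag{17}$$

*then $\mathbf E|\hat V_0-V_0|\to0$, for any choice of $n_2\ge1$.*

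*c) Let $\alpha\in(0,1)$ and $\Lambda\ge\Lambda(G)$, and set*

$$\bar V_n=\hat V_0+\frac{2L+K_n\Lambda}{\sqrt{\alpha\,n_2}}.$$

*Then $\mathbf P\{\bar V_n\ge V_0\}\ge1-\alpha$ for all sample sizes. If in addition $G$ is regular, (17) holds and $K_n^2/n_2\to0$, then $\mathbf E|\bar V_n-V_0|\to0$.*

The test functions and the sequence $K_n$ do not depend on $G$. Hence one and the same estimate is consistent for all regular simulators of the given dimensions. Convergence in $L_1$ matters here: any bounded consistent estimate can be made an upper bound in expectation by adding a large number with small probability, and this does not affect convergence in probability.

Our next result shows that part c) fails for every method if the derivatives or the rank condition are removed. A *rule with $n$ queries* chooses $n$ inputs $z\in\mathbb R^m$ one after the other and then returns a number. Each choice and the output may depend measurably on the earlier answers and on independent randomization. This covers nested simulation from the hidden state, common random numbers and finite differences.

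**Theorem 3** *Let $T=m=2$ and $\alpha\in(0,1)$, and let $U$ be absent. Let $f_0=0$ and $f_1=1/2$, and let $f_2$ be the indicator that the first component of $X_2$ is positive. Consider either of the following situations.*

*a) $d=1$, the class $\mathcal G$ consists of all $C^\infty$ simulators with $\|DG\|\le4$ and $\det DG\ge1/2$ everywhere, and a query at $z$ returns $G(z)$.*

*b) $d=2$, the class $\mathcal G$ consists of all $C^\infty$ simulators with $\|DG\|\le4$ everywhere, and a query at $z$ returns $G(z)$ and $DG(z)$.*

*Let $\bar V_n$ be the output of a rule with $n$ queries, and assume $\mathbf P\{\bar V_n\ge V_0\}\ge1-\alpha$ for all $n$ and all $G\in\mathcal G$. Then there is a $G\in\mathcal G$ for which $\bar V_n$ does not converge to $V_0$ in probability.*

On the class in a), Theorem 2 c) applies with $\Lambda=25$. So on this class Jacobians at independent inputs achieve what no adaptive use of values can achieve.

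Theorem 1 a) also gives a duality for partially observed control. Let $\mathcal A$ be a finite set of actions. For each $e=(e_0,\dots,e_{T-1})\in\mathcal A^T$ let $G^e$ be a simulator whose block $G^e_t$ depends on $e$ only through $e_0,\dots,e_{t-1}$. Let $R(e,Z)$ be a bounded measurable reward, which may depend on hidden variables. A policy chooses $e_t$ as a Borel function of the observations up to date $t$.

**Corollary 1** *If all $G^e$ are regular, then the maximal expected reward over all policies equals*

$$\inf\ \mathbf E\Big\{\max_{e\in\mathcal A^T}\Big(\theta R(e,Z)-\sum_{t=0}^{T-1}\Delta_t^e\Big)\Big\}.$$

*Here $\Delta^e_t$ runs through the space $\mathcal D_t$ of $G^e$ and depends on $e$ only through $e_0,\dots,e_t$.*

**Proof.** Write a policy in terms of the transformed observations $F_t$, extend it to Borel functions on $\mathbb R^{dt}$, and run it on the blurred observations (7). The event that it selects given actions $e_0,\dots,e_t$ belongs to $\sigma(\tilde F^e_t)$. By (14) its total penalty has mean zero. On $\{S\le0\}$ it acts as in the original problem. Hence every expectation above is at least the expected reward of the policy.

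For the converse set $v_T^e=R(e,Z)$ and, recursively,

$$q_t^e=\mathbf E\{v^e_{t+1}|F^e_t(Z)\},\qquad v_t^e=\max_{e_t}q_t^e.$$

Then $R(e,Z)-\sum_t(v^e_{t+1}-q^e_t)=v_0-\sum_t(v_t^e-q_t^e)\le v_0$. Equality holds along the policy which maximizes $q_t^e$, so this policy has expected reward $v_0$. The penalties $\theta(v_{t+1}^e-q_t^e)$ give the bound $v_0$ and satisfy (14). There are finitely many of them, and by Theorem 1 a) each is an $L_1$-limit of elements of the corresponding space $\mathcal D_t$. □

## 4 Application to models with hidden factors

In this section we check admissibility and regularity for four classes of models.

**Hidden volatility.** Let the log prices satisfy $X_t=X_{t-1}+\mu_t(U)+\sigma_t(U)W_t$ with constant $X_0$. Here $\mu_t$ and $\sigma_t$ are arbitrary Borel functions, and $\sigma_t(U)$ is an invertible $d\times d$ matrix with $\mathbf E\|\sigma_t(U)\|^{2dT}<\infty$. The Jacobian is block triangular with diagonal blocks $\sigma_t(U)$, so $G$ is regular. Jumps, regime switches and leverage can be put into $\mu_t$ and $\sigma_t$. The volatility need not be Markov, so lognormal rough volatility on a grid is included.

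**Partially observed diffusions.** Consider an Euler scheme with globally Lipschitz coefficients and any number of steps between two exercise dates. Let $X_t$ consist of the first $d$ coordinates at date $t$, and assume that the first $d$ rows of the diffusion matrix are linearly independent everywhere. Then $\|DG(z)\|$ is bounded by a polynomial in $|z|$. The columns of $DG$ which belong to the last increment before each date form a block triangular matrix of rank $dT$. Hence $G$ is regular. The transition density between two dates is not needed.

**Generative networks.** A feedforward network with Lipschitz activation functions which maps $Z$ to a whole path is admissible, and the norms of its layers give a bound on $\Lambda(G)$. If the activation functions are also real analytic, then (6) holds as soon as it holds at one input. The network need not generate the path date by date.

**Discrete observations.** Suppose that an observed component is an integer-valued Borel function of $U$, such as a rating. Add $\Phi(W')$ to it, where $\Phi$ is the normal distribution function and $W'$ is a new coordinate of $W$. The integer can be recovered and the added noise is independent of everything else, so the price is unchanged. The component now contributes one to the rank. In particular every Borel simulator with integer-valued observations can be made regular.

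## 5 Proofs

### 5.1 Proof of Theorem 1

In the first three steps we fix $t$ and write $k=dt$, $F=F_t$, $J_I=\det D_IF$ and $\tilde F(z,s,y)=F(z)+s^+y$.

*In the first step* we show that the variables (8) and (9) satisfy (14). They are integrable, because the bound (11) holds for any test function up to a constant. On $\{s\le0\}$ the variable (9) vanishes and (8) equals $\partial_sa\cdot J_I/\varphi$. So both vanish on $N_t\cap\{S\le0\}$.

Let $\psi$ be a bounded Borel function on $\mathbb R^k$. If $\Delta$ is given by (9), the substitution $x=F(z)+sy$ for fixed $(z,s)$ yields

$$\mathbf E\{\psi(\tilde F)\Delta\}=\int\psi(x)\,\partial_jb(z,s,x)\,dz\,ds\,dx=0.$$

Now let $\Delta$ be given by (8), and assume first $\psi\in C_c^\infty(\mathbb R^k)$. Fix all variables except $(s,w_I)\in\mathbb R^{k+1}$. The determinant in (8) is almost everywhere the Jacobian determinant of the locally Lipschitz map $(a,\tilde F)$. The gradient of $\psi(\tilde F)$ is a linear combination of the gradients of the components of $\tilde F$. Therefore

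$$\psi(\tilde F)\cdot\det\frac{\partial(a,\tilde F)}{\partial(s,w_I)}=\det\frac{\partial(a\cdot\psi(\tilde F),\tilde F)}{\partial(s,w_I)}\qquad\text{a.e.}$$

The Jacobian determinant of a locally Lipschitz map from $\mathbb R^{k+1}$ to $\mathbb R^{k+1}$ has integral zero if the first component has compact support. For smooth maps this is Stokes' theorem, and the general case follows by mollification and bounded convergence. By Fubini's theorem we get $\mathbf E\{\psi(\tilde F)\Delta\}=0$. A finite signed measure is determined by its integrals of smooth test functions, hence $\mathbf E\{\Delta|\tilde F\}=0$.

Condition (14) defines a closed subspace of $L_1$, which therefore contains the closure of $\mathcal D_t$. For the reverse inclusion we use the Hahn–Banach theorem. Let $h(z,s,y)$ be a bounded Borel function with

$$\mathbf E\{h(Z,S,Y^{(t)})\,\Delta\}=0\qquad\text{for all }\Delta\in\mathcal D_t.\tag{18}$$

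It suffices to find a bounded Borel function $\psi$ such that

$$h=\psi(\tilde F)\qquad\text{a.s. outside }N_t\cap\{S\le0\},\tag{19}$$

since then $h$ annihilates every $\Delta$ which satisfies (14).

*In the second step* we prove (19) on $\{s>0\}$. Set $g(z,s,x)=h(z,s,(x-F(z))/s)$. By (18) for the penalties (9),

$$\int g\cdot\partial_jb\;dz\,ds\,dx=0$$

for all $b$ and all $j\le m+1$. So the distributional derivatives of $g$ with respect to $z$ and $s$ vanish. Since $\mathbb R^m\times(0,\infty)$ is connected, $g(z,s,x)=\psi(x)$ almost everywhere for a bounded Borel function $\psi$. The substitution preserves null sets by Fubini's theorem. Hence $h=\psi(\tilde F)$ almost everywhere on $\{s>0\}$.

*In the third step* we carry this identity across $s=0$. If $w$ has fewer than $k$ coordinates, then $N_t$ is the whole space and nothing remains to be shown. Otherwise fix $I$ and $\chi\in C_c^\infty(\mathbb R^m\times\mathbb R^k)$, and take $a(z,s,y)=\zeta(s)\chi(z,y)$ with $\zeta\in C_c^\infty(\mathbb R)$. By linearity in the first column, the determinant in (8) equals

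$$\zeta'(s)\,\chi(z,y)\,J_I(z)+1_{\{s>0\}}\,\zeta(s)\,r(z,y),\qquad r=\det\begin{pmatrix}0&D_I\chi\\ y&D_IF\end{pmatrix}.$$

By (5) the functions $\chi J_I$ and $r$ are Lebesgue integrable. Set

$$\Gamma(s)=\int h(z,s,y)\,\chi(z,y)\,J_I(z)\,dz\,dy.$$

Equation (18), applied for all $\zeta$, states that the distributional derivative of $\Gamma$ is the bounded function

$$1_{\{s>0\}}\int h(z,s,y)\,r(z,y)\,dz\,dy.$$

Hence $\Gamma$ agrees almost everywhere with a continuous function which is constant on $(-\infty,0]$.

We identify this constant by letting $s$ decrease to zero. By the second step, for almost every $s>0$,

$$\Gamma(s)=\int\psi(F(z)+sy)\,\chi(z,y)\,J_I(z)\,dz\,dy.\tag{20}$$

Let $C\subset\mathbb R^m$ be a compact set such that $\chi(z,y)=0$ for $z\notin C$. The area formula in the variables $w_I$ (cf., e.g., Section 3.3 in Evans and Gariepy (1992)) and Fubini's theorem give $\int_{F^{-1}(E)}|J_I|\,dz=0$ for every Borel null set $E\subset\mathbb R^k$. So the image of the finite measure $1_C|J_I|\,dz$ under $F$ has an integrable density $p$. Since $\psi$ is bounded and translation is continuous in $L_1$ on bounded sets,

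$$\int|\psi(x+\xi)-\psi(x)|\,p(x)\,dx\to0\qquad(\xi\to0).$$

The variable $y$ is bounded on the support of $\chi$. Consequently the right-hand side of (20) tends to $\int\psi(F)\chi J_I\,dz\,dy$ as $s\downarrow0$. This proves

$$\int\big(h(z,s,y)-\psi(F(z))\big)\,\chi(z,y)\,J_I(z)\,dz\,dy=0\qquad\text{for a.e. }s<0.$$

Since $\chi$ was arbitrary, $(h-\psi(F))J_I=0$ almost everywhere on $\{s<0\}$. Outside $N_t$ one of the finitely many minors $J_I$ is not zero, and $\tilde F=F$ for $s\le0$. This proves (19) and part a).

*In the fourth step* we show $\mathbf EH(\Delta)\ge V_0^+$ whenever $\Delta_t\in\mathcal D_t$ for all $t$. Let $\tau$ be an $(\mathcal F_t^+)$-stopping time. For $t<T$ there is a Borel set $E_t\subseteq\mathbb R^{dt}$ such that $\{\tau>t\}$ and $\{F_t(Z)\in E_t\}$ agree outside $N_t$. Set $\tilde\tau=\tau$ on $\{S\le0\}$. On $\{S>0\}$ let $\tilde\tau$ be the first $t<T$ with $\tilde F_t\notin E_t$, or $T$ if there is none. Because the sets $N_t$ increase,

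$$\{\tilde\tau>t\}=\{\tilde F_0\in E_0,\dots,\tilde F_t\in E_t\}\qquad\text{outside }N_t\cap\{S\le0\}.$$

The event on the right belongs to $\sigma(\tilde F_t)$. So (14) gives $\mathbf E\{\Delta_t1_{\{\tilde\tau>t\}}\}=0$, and

$$\mathbf EH(\Delta)\ge\mathbf E\{\theta f_{\tilde\tau}\}-\sum_{t<T}\mathbf E\{\Delta_t1_{\{\tilde\tau>t\}}\}=\mathbf E\{\theta f_\tau\}=\mathbf E\{f_\tau\}.$$

*In the fifth step* we show that the infimum in (15) is at most $V_0^+$. Set $v_T=f_T$ and, recursively,

$$q_t=\mathbf E\{v_{t+1}|\mathcal F_t^+\},\qquad v_t=\max\{f_t,q_t\},\qquad\Delta_t^*=\theta\,(v_{t+1}-q_t).$$

Then $v_0=V_0^+$. The variable $v_{t+1}1_{N_t}$ is $\mathcal F_t^+$-measurable, so $\Delta^*_t=0$ a.s. on $N_t$. For bounded $\psi$ we have

$$\mathbf E\{\psi(\tilde F_t)\Delta_t^*\}=\mathbf E\{\psi(F_t(Z))(v_{t+1}-q_t)\}=0.$$

Thus $\Delta_t^*$ satisfies (14). Moreover

$$f_t-\sum_{i<t}(v_{i+1}-q_i)=v_0-(v_t-f_t)-\sum_{i<t}(v_i-q_i)\le v_0,$$

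with equality at the first $t$ with $v_t=f_t$. Hence $H(\Delta^*)=\theta V_0^+$, and for every $\Delta$

$$\mathbf E\big|H(\Delta)-\theta V_0^+\big|\le\sum_{t<T}\mathbf E|\Delta_t-\Delta_t^*|.\tag{21}$$

By part a) the right-hand side can be made arbitrarily small with $\Delta_t\in\mathcal D_t$. □

### 5.2 Proof of Theorem 2

Denote conditional expectation given the first $n_1$ copies by $\mathbf E_1$. Set

$$\epsilon_1=\mathbf E_1H_{\hat c,n}-V_0^+,\qquad\epsilon_2=\mathbf E_1|H_{\hat c,n}-\hat\rho\,\theta_n|.$$

*In the first step* we reduce part a) to a bound on $Q(\hat c,\hat\rho)$. By Theorem 1 we have $\epsilon_1\ge0$. Since $\mathbf E\theta=1$,

$$\mathbf E_1\hat V_0=V_0^++\epsilon_1\ge V_0.\tag{22}$$

Furthermore $|\hat\rho-V_0^+|\le\epsilon_1+\epsilon_2$ and $\mathbf E_1|\hat V_0-\hat\rho|\le\epsilon_2$. With (13) this gives

$$\mathbf E_1|\hat V_0-V_0^+|\le2(\epsilon_1+\epsilon_2)=2\big(Q(\hat c,\hat\rho)-V_0^+\big).\tag{23}$$

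*In the second step* we bound the estimation error. Let $Q_n$ be the objective in (12). It is unbiased for fixed $(c,\rho)$, so

$$\mathbf E\,Q(\hat c,\hat\rho)-\min Q\le\mathbf E\sup_{c,\rho}\,(Q-Q_n).$$

For a family of random variables $g=g(c,\rho)$ with copies $g_i$ put

$$\mathcal R(g)=\mathbf E\sup_{c,\rho}\frac1{n_1}\sum_{i=1}^{n_1}\sigma_i\,g_i(c,\rho),$$

where the $\sigma_i$ are independent random signs. Symmetrization bounds $\mathbf E\sup(Q-Q_n)$ by $4\,\mathcal R((H_c-\rho\theta)^+)$. The identity $2\max\{g,g'\}=g+g'+|g-g'|$ and the contraction inequality $\mathcal R(|g|)\le\mathcal R(g)$ (cf. Chapter 4 in Ledoux and Talagrand (1991)) imply

$$\mathcal R(\max\{g,g'\})\le\mathcal R(g)+\mathcal R(g').$$

Now $(H_c-\rho\theta)^+$ is the maximum of zero and the $T+1$ affine functions

$$g^{(t)}(c,\rho)=\theta f_t-\rho\,\theta-\sum_{i\le K_n:\,t_i<t}c_iB_i.$$

We use $\|c\|_1\le K_n$ and bound the maximum of $K_n$ averages by the root of their sum of squares. Together with (11) and $\theta\le2$ this yields

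$$\mathcal R(g^{(t)})\le\frac{2L+K_n^{3/2}\Lambda(G)}{\sqrt{n_1}}.$$

Inserting these bounds into (23) proves (16).

*In the third step* we prove b). By the Weierstrass theorem in $C^1$, every test function is a $C^1$-limit of polynomials multiplied by one of our cutoff functions. By (5) the corresponding penalties converge in $L_1$. So the span of the $B_i$ with $t_i=t$ is dense in $\mathcal D_t$. Every finite linear combination of the $B_i$ is feasible in (12) for large $K_n$, and

$$Q(c,V_0^+)-V_0^+\le2\,\mathbf E|H_c-\theta V_0^+|.$$

Hence (21) and Theorem 1 a) give $\min Q\to V_0^+$. Now b) follows from (16), (17) and $V_0^+=V_0$.

*In the fourth step* we prove c). By (11),

$$|H_c-\rho\theta|\le2L+K_n(1+\|DG(Z)\|)^{dT}$$

for all feasible $(c,\rho)$. So the conditional variance of $\hat V_0$ is at most $(2L+K_n\Lambda)^2/n_2$. Chebyshev's inequality and (22) give the coverage probability. The convergence follows from b). □

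### 5.3 Proof of Theorem 3

We construct random simulators with different prices which no rule can tell apart. We may assume that a rule never repeats a query. In all simulators below the first component of $X_2$ is $Z_2$. Therefore

$$V_0=\tfrac12+\tfrac12\sup_{E\text{ Borel}}\mathbf E\{1_E(X_1)\operatorname{sgn}Z_2\}.\tag{24}$$

Set $\kappa=\mathbf E|\tanh Z_2|/(16\pi)$ and $\beta=(1-\alpha)/4$.

*In the first step* we construct a random field. Choose $\eta\in(0,1/4]$ such that for every $C^1$ function $g$ with $|g|,|g'|\le\eta$ the laws of $Z_1+g(Z_1)$ and $Z_1$ have total variation distance at most $\kappa$. This is possible by the transformation formula for densities and Scheffé's lemma.

Let $g_1,g_2,\ldots\in C_c^\infty(\mathbb R^2)$ have a span which is dense for $C^1$-convergence on compact sets. Scale them so that all derivatives of $g_j$ of order at most $j$ are bounded by one. With independent standard normal $\gamma_j$ and $\delta>0$ put

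$$A=\delta\sum_{j\ge1}2^{-j}\gamma_j\,g_j,\qquad P(z)=z_1+A(z).$$

The field $A$ is almost surely smooth. By the density of the span, its values and first derivatives at finitely many distinct points have a nondegenerate joint normal distribution. Let $\bar A$ be an independent copy of $A(\cdot,0)$. Choose $\delta$ so small that

$$\Omega_0=\{|A|,\ |\nabla A|,\ |\bar A'|\le\eta\text{ everywhere}\}$$

has probability at least $1-\beta$. By (24), on $\Omega_0$ the price is at most $1/2+\kappa$ whenever $X_1$ generates the same $\sigma$-field as $P(Z)$.

*In the second step* we treat situation a). Let $G^0(z)=(P(z),z_2)$. For $\lambda\ge1$ define

$$\Psi_\lambda(x,z_2)=x+\frac{\tanh(z_2)\sin(\lambda x)}{2\lambda},$$

and let $G^\lambda(z)=(x,z_2)$, where $x$ solves $\Psi_\lambda(x,z_2)=P(z)$. We have $\partial_x\Psi_\lambda\in[1/2,3/2]$. So on $\Omega_0$ the solution is smooth with $\partial x/\partial z_1\in[1/2,5/2]$ and $|\partial x/\partial z_2|\le3/2$. Hence $G^0,G^\lambda\in\mathcal G$ on $\Omega_0$.

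If $A$ is replaced by zero, then under $G^\lambda$ the conditional density of $X_1$ given $Z_2=z_2$ is

$$\varphi(\Psi_\lambda(x,z_2))\cdot\big(1+\tfrac12\tanh(z_2)\cos(\lambda x)\big).$$

For $\lambda\to\infty$ the conditional probability of $\{\cos(\lambda X_1)>0\}$ therefore tends to $1/2+\tanh(z_2)/(2\pi)$. With this set in (24), the second term tends to $4\kappa$. On $\Omega_0$ the field $A$ changes these conditional laws by at most $\kappa$ in total variation, because $\Psi_\lambda(\cdot,z_2)$ is a bijection. So there is a constant $\lambda_0$ such that on $\Omega_0$ the price under $G^\lambda$ is at least $1/2+2\kappa$ for all $\lambda\ge\lambda_0$.

Fix $n$ and condition on the randomization of the rule. The answers are described by their first components $x=(x_1,\dots,x_n)$, and the $i$-th query $z^i$ is a function of $x_1,\dots,x_{i-1}$. For fixed distinct points $\mathbf z=(z^1,\dots,z^n)$ let $p_{\mathbf z}$ be the normal density of $(P(z^1),\dots,P(z^n))$. By successive conditioning, the answers have density $p_{\mathbf z(x)}(x)$ under $G^0$. Under $G^\lambda$ they have density

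$$p_{\mathbf z(x)}\big(\Psi_\lambda(x_1,z_2^1),\dots,\Psi_\lambda(x_n,z_2^n)\big)\cdot\prod_{i=1}^n\Big(1+\tfrac12\tanh(z_2^i)\cos(\lambda x_i)\Big).$$

Now draw $\lambda$ uniformly from $[\ell,2\ell]$ and let $\ell\to\infty$. For fixed $x$ the first factor tends to $p_{\mathbf z(x)}(x)$, uniformly in $\lambda\ge\ell$. The average of the product tends to one unless a nontrivial combination of the $x_i$ with coefficients in $\{-1,0,1\}$ vanishes. Such $x$ form a null set. By Scheffé's lemma the law of the answers converges in total variation to their law under $G^0$.

*In the third step* we treat situation b). Let $\omega$ be smooth with $0\le\omega\le1$ and $|\omega'|\le2$, zero on $(-\infty,0]$, positive on $(0,\infty)$ and one on $[1,\infty)$. For $\varepsilon>0$ set

$$G^\varepsilon(z)=\big(P(z),\ \bar A(P(z))+\varepsilon\,\omega(z_2/\varepsilon),\ z_2,\ 0\big),$$

and define $G^0$ by omitting the term with $\omega$. On $\Omega_0$ these simulators belong to $\mathcal G$, and the price under $G^0$ is at most $1/2+\kappa$. For $\varepsilon>0$ the variable $X_1$ determines whether $Z_2>0$. So the price is $3/4\ge1/2+2\kappa$.

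Consider the five numbers

$$P(z),\quad\partial_1P(z),\quad\partial_2P(z),\quad\bar A(P(z))+\varepsilon\,\omega(z_2/\varepsilon),\quad\bar A'(P(z)).$$

Unless $0<z_2<\varepsilon$, they determine the answer at $z$ by a formula which does not involve $\varepsilon$. Modify the experiment by always answering according to this formula. The modified and the true experiment agree unless a query falls into the strip $0<z_2<\varepsilon$.

Given the earlier numbers, the first three numbers have a nondegenerate normal distribution. In particular the values $P(z^i)$ are almost surely distinct. Given these as well, the last two numbers have a nondegenerate normal distribution. So all $5n$ numbers have a joint density. At a fixed argument the queries are fixed, and $\varepsilon$ only shifts $n$ arguments of a normal density by at most $\varepsilon$. Hence the density converges almost everywhere as $\varepsilon\to0$, and Scheffé's lemma gives convergence in total variation. Under $G^0$ the probability of a query in the strip tends to zero. So in the true experiment, too, the law of the answers converges in total variation to their law under $G^0$.

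*In the fourth step* we conclude in both situations. Probabilities now include the random choice of the simulator. On $\Omega_0$ the perturbed simulators belong to $\mathcal G$ and have price at least $1/2+2\kappa$, where $\ell\ge\lambda_0$ in situation a). By the coverage assumption,

$$\mathbf P\{\bar V_n\ge1/2+2\kappa\}\ge1-\alpha-\beta=3\beta$$

under each of them. By the convergence in total variation the same bound holds under $G^0$, for every $n$. Thus under $G^0$

$$\mathbf P\big(\{\bar V_n\ge1/2+2\kappa\}\cap\Omega_0\big)\ge2\beta\qquad(n\in\mathbb N).$$

On $\Omega_0$ we have $G^0\in\mathcal G$ and $V_0\le1/2+\kappa$. If $\bar V_n$ were consistent for every $G\in\mathcal G$, the left-hand side would tend to zero by dominated convergence. This is a contradiction. □

## 6 Conclusion

For Bermudan options with bounded payoffs and hidden factors, the dual problem can be posed over an explicit space of penalties which involve only the simulator and its Jacobian. For admissible simulators of full rank this space leaves no duality gap, and a linear program gives consistent upper bounds without filtering or nested simulation. For confidence bounds, neither the derivatives nor the rank condition can be omitted.

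No rate has been proved for the approximation term in (16), and the constant $\Lambda(G)$ may grow exponentially in $dT$. The basis in Section 2 was chosen to make the proof of consistency simple. The method has not been tested numerically, and the choice of efficient basis functions for particular models remains open.
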